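\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Int}{\operatorname{int}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Ex}{Example}[section]

\begin{document}

\begin{center}
{\bfseries\Large Finitely many X-rays determine a convex body\\ together with its polynomial density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Hammer's X-ray problem for planar convex bodies with an unknown non-negative polynomial density of degree at most $d$. We prove that there are $2d+8$ directions whose X-rays, or equivalently a single generalized conic function, determine both the body and the density within this class, while no $d$ directions do so. No regularity of the boundary is assumed. For an unknown constant density the exact number of directions is four. We also give a Robbins--Monro type algorithm that converges almost surely to the body and its polynomial probability density.
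\end{abstract}

\section{Introduction}

Let $K\subset\RR^2$ be a compact body carrying a finite measure $\mu$. Barczy, Nagy, Nosz\'aly and Vincze \cite{BNNV} attach to it the generalized conic function $F_{K,\mu}$, whose value at a point is the $\mu$-integral of the taxicab distance from that point. The homogeneous case goes back to Vincze and Nagy \cite{VN}. In \cite{BNNV} the pair $(K,\mu)$ is proposed as a model for the non-homogeneous objects of tomography, $F_{K,\mu}$ is related to the two coordinate X-rays of $\mu$, and its minimizer is computed by a stochastic algorithm. Behind these studies (see also the survey \cite{VN2}) stands the question whether the body itself can be recovered. If the taxicab norm is replaced by a polygonal norm, then the conic function carries the same information as finitely many X-rays. So we arrive at Hammer's problem \cite{Ham}: how many X-rays determine a convex body?

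For homogeneous bodies of known density this was answered by Gardner and McMullen \cite{GM}. A finite set of directions determines all planar convex bodies if and only if it is not contained in the set of edge directions of an affinely regular polygon. Thus four suitable directions suffice and three never do. For later developments see Gardner \cite{Gar} and Gardner and Kiderlen \cite{GK}. The proof rests on the cancellation of two competing bodies on their intersection, which is lost as soon as the density is unknown. Even the uniform distribution on $K$ is not covered, since its density depends on the area of $K$.

The results with an unknown density that we are aware of restrict the shape. Bojanov and Xu \cite{BX} recover a polynomial on a given disc from line integrals. Gravin, Lasserre, Pasechnik and Robins \cite{GLPR} recover a polytope with an unknown polynomial density from moments in directions that are in general position with respect to it. Lasserre and Putinar \cite{LP} use moments to treat exponential densities on sets with an algebraic boundary of known degree. In the present paper the shape is an arbitrary convex body, and the directions are fixed in advance.

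In Section \ref{S2} we extend the Gardner--McMullen theorem to an arbitrary known density. Then we show that two convex bodies with continuous positive densities and three equal X-rays have the same density at some common point, see Theorem \ref{ThmThree}. Hence any three marginals of the uniform distribution on a convex body determine its area. Four suitable X-rays determine a convex body of unknown constant density, and even a body made of any finite number of nested homogeneous layers with analytic convex boundaries.

Section \ref{S3} contains our main result, Theorem \ref{ThmMain}. Let $N(d)$ be the least number of directions whose X-rays distinguish any two planar convex bodies with non-negative, non-zero polynomial densities of degree at most $d$. We prove that $N(d)$ is finite, and in fact
\begin{equation}\label{main}
 \max\{4,\,d+1\}\leq N(d)\leq 2d+8,\qquad N(0)=4 .
\end{equation}
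The upper bound holds in every dimension. The planar theorem also covers exponentials of polynomials, such as truncated normal densities, if the ratio of the largest and the smallest value of the density has a given bound.

The proof uses nearly parallel directions, which in the limit give the first $d+3$ moments of the density on each chord. The difficulty is that two boundaries may oscillate about each other with an amplitude much larger than the difference of the densities, so that this difference is lost in the limit. We remove the oscillation by means of an exact reflection law for the mass lying between the two boundaries. The spacing of the directions comes from compactness and is not explicit.

In Section \ref{S4} we run the recursion of \cite{BNNV} for a dense set of quantiles. The resulting algorithm recovers the whole body and its polynomial density, using one comparison per sample point.

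\section{Generalized conic functions of weighted convex bodies}\label{S2}

A convex body is a compact convex subset of $\RR^2$ with non-empty interior. A \emph{weighted convex body} is a pair $(K,f)$, where $K$ is a convex body and $f$ is a bounded measurable function on $K$ which is positive almost everywhere. We identify it with the measure $\mu(\dd z)=f(z)\one_K(z)\,\dd z$. Given a second one $(L,g)$, with measure $\nu$, we always write
\[
 M:=K\cap L,\qquad h:=f\one_K-g\one_L ,
\]
and $h$ also denotes the signed measure $\mu-\nu$. Points are written as $z=(x,y)$, and $y$ is called the height.

Let $U$ be a finite set of at least two pairwise non-parallel directions. For $u\in U$ we fix a non-zero linear form $\ell_u$ with $\ell_u(u)=0$. The X-ray of $(K,f)$ in direction $u$ gives the integrals of $f\one_K$ over almost all lines parallel to $u$. It is equivalent to the marginal $\mu\circ\ell_u^{-1}$.

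\begin{Def}
The generalized conic function associated with $K$, $\mu$ and $U$ is
\[
 F^U_{K,\mu}(z):=\int_K\sum_{u\in U}|\ell_u(z-p)|\,\mu(\dd p),\qquad z\in\RR^2 .
\]
\end{Def}

For the two coordinate forms this is the function $F_{K,\mu}$ of \cite{BNNV}. We will use the conditions
\begin{itemize}
\item[\bf(C.1)] $h(\{\ell_u\leq t\})=0$ for all $u\in U$ and $t\in\RR$, that is, the X-rays agree;
\item[\bf(C.2)] $U$ is not contained in the set of edge directions of an affinely regular polygon.
\end{itemize}
Condition (C.2) forces $|U|\geq4$. It holds if four directions of $U$ have a transcendental cross ratio, because the cross ratios coming from regular polygons are algebraic.

\begin{Lem}\label{LemBasic}
We have $F^U_{K,\mu}=F^U_{L,\nu}$ if and only if (C.1) holds. In this case $\ell_u(K)=\ell_u(L)$ for $u\in U$, and $M$ has non-empty interior.
\end{Lem}

\begin{proof}
Clearly (C.1) implies the equality. Conversely, let $\xi_u$ be the compactly supported density of $h\circ\ell_u^{-1}$. Taking the Laplacian gives $\sum_u\|\ell_u\|^2\xi_u(\ell_u(z))=0$ almost everywhere. Far out in a strip parallel to $u$ only one term is present, so $\xi_u=0$.

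The interval $\ell_u(K)$ is the support of a marginal of $\mu$. Finally, two marginals determine the barycenter, which is an interior point of both bodies.
\end{proof}

We begin with the case where the densities are known to agree. The use of barycenters of pieces of $K\triangle L$ is due to Gardner and McMullen \cite{GM}, who treated $f=g=1$.

\begin{Pro}\label{ProGM}
Suppose that (C.1) and (C.2) hold, and that $f=g$ almost everywhere on $M$. Then $K=L$.
\end{Pro}

\begin{proof}
Assume $K\ne L$. Let $r_K$, $r_L$ be the radial functions about an interior point of $M$. Since $h(\RR^2)=0$, the difference $r_K-r_L$ takes both signs. A \emph{positive block} is a non-empty set consisting of all points of $K\setminus L$ whose polar angle lies in one component of $\{r_K\geq r_L\}$. Negative blocks are defined symmetrically. The blocks have positive area and are cyclically ordered.

Fix $u\in U$ and take it to be vertical. On almost every vertical line where the chords of $K$ and $L$ differ, neither chord contains the other, by (C.1). Their symmetric difference then consists of an upper and a lower segment, on which $h$ has opposite signs and opposite integrals. Each segment lies in one block, and the segments cover $K\triangle L$ up to a null set.

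Order the segments cyclically by their outer endpoints on the Jordan curve $\partial(K\cup L)$. This order lists the upper segments from right to left, and then the lower ones from left to right. The blocks correspond to the maximal runs of segments of one sign. No run contains both an upper and a lower segment, for then it would contain both segments of some line. Interchanging the two segments of every line reverses the cyclic order and the signs. It therefore induces an involution of the blocks which has no fixed point, reverses their order and preserves their $|h|$-measure. The barycenters of two paired blocks differ by a non-zero multiple of $u$.

Let $b_k$, $k\in\ZZ/m\ZZ$, be the barycenters of the finitely many blocks of largest $|h|$-measure, in cyclic order. Then $m$ is even, and $m\geq4$ since $|U|\geq2$. The involution belonging to $u$ has the form $k\mapsto c_u-k$ with $c_u$ odd, and the numbers $c_u$ are distinct modulo $m$. The indices with $0<k-c_u/2<m/2$ give either all the upper or all the lower blocks among these, so $\ell_u(b_k)$ is strictly monotone along them. Put $\hat b:=\sum_k e^{-2\pi ik/m}b_k\in\mathbb C^2$. Then
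\[
 e^{\pi ic_u/m}\ell_u(\hat b)=2\sum_{0<k-c_u/2<m/2}\ell_u(b_k)\cos\frac{2\pi(k-c_u/2)}{m}=:\alpha_u .
\]
The real number $\alpha_u$ is non-zero, because the cosines are strictly monotone with sum zero. Hence $\ell_u(\hat b)/\ell_v(\hat b)\notin\RR$ for $u\neq v$, and $\operatorname{Re}\hat b$, $\operatorname{Im}\hat b$ are linearly independent. So the points $p_k:=\operatorname{Re}(e^{2\pi ik/m}\hat b)$ are the vertices of an affinely regular polygon. Since $\ell_u(p_k)=\alpha_u\cos(2\pi(k-c_u/2)/m)$, its edge with $k=(c_u\pm1)/2$ is parallel to $u$. This contradicts (C.2).
\end{proof}

It remains to determine the density. Inscribed polygons with sides in the X-ray directions are a classical tool, see \cite[Chapter 1]{Gar}. The first part of the next proof combines them with the sign argument for additive sets of Fishburn et al.\ \cite{FLRS}.

\begin{Thm}\label{ThmThree}
Let $f$ and $g$ be continuous and strictly positive on $K$ and $L$, respectively. If (C.1) holds for three directions, then $f(p)=g(p)$ for some $p\in M$.
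\end{Thm}

\begin{proof}
Otherwise we may assume $f>g$ on the connected set $M$. Then $h>0$ on $K$ and $h\leq0$ off $K$.

Suppose first that there is a non-degenerate triangle $T$ with vertices on $\partial K$ and sides in the three directions. Let $H_1,H_2,H_3$ be the half-planes defining $T$, and let $O_1,O_2,O_3$ be the angles vertically opposite to its angles. These angles miss $\Int K$, and almost everywhere
\[
 \sum_i\one_{H_i}=2+\one_T-\sum_i\one_{O_i}.
\]
Integration gives $0=h(T)-\sum_ih(O_i)>0$. So no such triangle exists.

Approximate $K$ by smooth strictly convex bodies $K_n$. Exchanging the endpoints of the chords of a given direction is an orientation reversing homeomorphism of $\partial K_n$. The composition of the three such maps reverses orientation, so it has a fixed point. This gives a closed path of three chords. Along a subsequence the paths converge, and by the previous paragraph their limit is a single point $p\in\partial K$. As the chords shrink to $p$, none of the three lines through $p$ meets $\Int K$. In suitable affine coordinates $p=0$, the three forms are $x$, $y$ and $x+y$, and $K\subset[0,\infty)^2$. By Lemma \ref{LemBasic} we also have $0\in L\subset[0,\infty)^2$.

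Let the closed tangent cone of $K$ at $0$ be spanned by $v,w$ with $\det(v,w)=1$. The sets $t^{-1}K$ increase to a dense convex subset of this cone as $t\downarrow0$. Hence, for each of the three forms $\ell$,
\[
 \lim_{t\downarrow0}\frac{t^2}{2\mu(\{\ell\leq t\})}=\frac{\ell(v)\ell(w)}{f(0)},
\]
also when $\ell(v)\ell(w)=0$. The right-hand side is a quadratic form in $\ell$ with determinant $-1/(4f(0)^2)$, and it is determined by its values at three pairwise independent forms. The same holds for $(L,g)$. Therefore $f(0)=g(0)$, a contradiction.
\end{proof}

\begin{Ex}
Two directions are not enough. For $|c|<1$ the uniform distributions on the ellipses $\{x^2-2cxy+y^2\leq1-c^2\}$ all have the same coordinate marginals, while the areas are $\pi\sqrt{1-c^2}$.
\end{Ex}

\begin{Cor}\label{CorConst}
{\rm(i)} The X-rays in the directions of $U$ distinguish all convex bodies with arbitrary constant positive densities if and only if (C.2) holds.

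{\rm(ii)} Under (C.2) they distinguish all functions $\sum_{i=1}^kc_i\one_{K_i}$, where $k$ is arbitrary, the $c_i$ are non-zero constants, and the $K_i$ are convex bodies bounded by regular real analytic curves with $K_{i+1}\subset\Int K_i$.
\end{Cor}

\begin{proof}
(i) Sufficiency follows from Theorem \ref{ThmThree} and Proposition \ref{ProGM}. Necessity holds already for density one, by \cite{GM}.

(ii) The X-ray of $\one_{K_1}$ is positive and analytic in the interior of $\ell_u(K_1)$, and near the ends of this interval the inner layers do not contribute. So, if two such sums have the same X-rays, then so do their first terms. These are equal by (i). Subtract them and continue.
\end{proof}

\section{Determination of a convex body and its density}\label{S3}

Throughout this section an integer $d\geq0$ and a number $B\geq1$ are fixed.

\begin{Def}
A function is of \emph{type $(d,B)$} on a set if it equals $\rho q$ there, where $q$ is a polynomial of degree at most $d$ and $\rho$ is measurable with $1\leq\rho\leq B$.
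\end{Def}

Our assumption on the densities is
\begin{itemize}
\item[\bf(C.3)] $f$, $g$ and $f-g$ are of type $(d,B)$ on $K$, $L$ and $M$, respectively.
\end{itemize}
For polynomial densities of degree at most $d$ it holds with $B=1$.

\begin{Def}
An \emph{$(\eta,\delta,\varepsilon)$-pencil} is a set $S\subset[-\eta,\eta]$ of $d+4$ numbers. It consists of $d+3$ \emph{main slopes}, one of them $0$, at mutual distances at least $\delta$, and an \emph{auxiliary slope} $s^*$ with $0<|s^*|\leq\varepsilon$.
\end{Def}

The X-ray of slope $s$ is the one in direction $(1,s)$, with the linear form $y-sx$. We will place one pencil around each coordinate axis.

\subsection{Bodies with a common corner}

The first lemma is a standard sign change argument for Chebyshev systems, cf.\ Karlin and Studden \cite{KS}.

\begin{Lem}\label{LemSign}
Let $I$, $J$ be compact intervals whose interiors meet, and let $\sigma$ be a finite signed measure on $\RR$ such that
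\begin{itemize}
\item[\rm(i)] on $\Int(I\cap J)$ it has a density $\rho q$, where $\rho>0$ and $q\not\equiv0$ is a polynomial of degree at most $k$;
\item[\rm(ii)] $\sigma\geq0$ off $J$, and $\sigma\leq0$ off $I$;
\item[\rm(iii)] $\sigma$ has no negative atom in $\Int I$ and no positive atom in $\Int J$.
\end{itemize}
Then $\sigma$ does not annihilate all of $1,x,\ldots,x^{k+2}$. Nor does it annihilate $k+3$ functions $(1-sx)^{-\beta}$ with a fixed $\beta>0$ and distinct values of $s$ such that $1-sx>0$ on $I\cup J$.
\end{Lem}

\begin{proof}
Write $I\cap J=[a,b]$. On $[b,\infty)$ the measure $\sigma$ is non-negative if $I$ extends beyond $b$, non-positive if $J$ does, and a point mass otherwise. So it has one sign there, and likewise on $(-\infty,a]$. Hence there is a polynomial $P$ of degree $j\leq k+2$, with $j$ simple zeros in $[a,b]$, such that $P\sigma\geq0$. By (i), $\int P\,\dd\sigma>0$.

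A non-trivial combination of $j+1$ functions $(1-sx)^{-\beta}$ has at most $j$ zeros in $I\cup J$, counted with multiplicity. Indeed, multiplying by $(1-s_1x)^\beta$ and differentiating gives $(1-s_1x)^{\beta-1}$ times a combination of $j$ functions with exponent $-\beta-1$, so Rolle's theorem and induction apply. Choose such a combination $\psi$ vanishing at the zeros of $P$. Then $\psi/P$ has a constant sign, and $\int\psi\,\dd\sigma\neq0$.
\end{proof}

\begin{Lem}\label{LemCorner}
Suppose that (C.3) holds, $0\in M$, and $K\cup L\subset\{|x|\leq4y\}$. If the X-rays agree for $d+3$ slopes in $[-\frac1{100},\frac1{100}]$, one of which is $0$, then $f=g$ almost everywhere on $M$.
\end{Lem}

\begin{proof}
Let $f-g=\rho q$ on $M$ and assume $q\not\equiv0$. Let $q_k$, $k\leq d$, be the lowest non-zero homogeneous part of $q$. Then $h=O(y^k)$ on $M$. We first show that
\begin{equation}\label{growth}
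 |h|(\{y\leq t\})=O(t^{k+2}).
\end{equation}
The set $M$ contains a triangle $\{a\leq x/y\leq b,\ 0<y\leq y_0\}$ with $a<b$. Let $D^+$ and $D^-$ be the parts of $K\triangle L$ where $x/y>b$ and $x/y<a$, and put
\[
 m_s^\pm(t):=|h|(D^\pm\cap\{y-sx\leq t\}).
\]
For small $t>0$ the line $y-sx=t$ crosses the triangle, and $h$ has one sign on each of its two parts outside $M$. For the given slopes $h$ integrates to zero on almost every such line. Therefore
\[
 |m_s^+(t)-m_s^-(t)|\leq|h|(M\cap\{y-sx\leq t\})=O(t^{k+2}).
\]
After a reflection we may assume that one of the slopes is $s>0$. Put $\kappa:=(1-sb)/(1-sa)<1$. Then
\begin{align*}
 m_0^+(t)&\leq m_s^+((1-sb)t)\leq m_s^-((1-sb)t)+O(t^{k+2})\\
 &\leq m_0^-(\kappa t)+O(t^{k+2})\leq m_0^+(\kappa t)+O(t^{k+2}).
\end{align*}
Iterating this inequality gives $m_0^+(t)=O(t^{k+2})$, and \eqref{growth} follows.

For $0<\beta<k+2$ let $\sigma_\beta$ be the image of $(k+2-\beta)y^{-\beta}h$ under $(x,y)\mapsto\tau=x/y$. By \eqref{growth} these measures on $[-4,4]$ have bounded total variations. Let $\sigma$ be a weak limit point as $\beta\uparrow k+2$. For each given slope $\int(y-sx)^{-\beta}\,\dd h=0$, and hence
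\begin{equation}\label{mellin}
 \int(1-s\tau)^{-k-2}\,\sigma(\dd\tau)=0 .
\end{equation}

Let $I$ and $J$ be the closures of the ranges of $x/y$ on $K\setminus\{0\}$ and $L\setminus\{0\}$. We check the hypotheses of Lemma \ref{LemSign}; condition (ii) is clear. The density of $\sigma_\beta$ is
\[
 (k+2-\beta)\int_0^\infty y^{1-\beta}h(\tau y,y)\,\dd y ,
\]
and only small values of $y$ contribute in the limit. If $\tau$ lies in a compact subset of $\Int I$ and $y$ is small, then $(\tau y,y)\in K$, so $h(\tau y,y)\geq-O(y^k)$. This and the symmetric statement give (iii). On compact subsets of $\Int(I\cap J)$ we have $h(\tau y,y)=\rho(\tau y,y)\,y^kq_k(\tau,1)+O(y^{k+1})$. So $\sigma$ has there a density $\bar\rho(\tau)q_k(\tau,1)$ with $1\leq\bar\rho\leq B$, which is (i). Now \eqref{mellin} contradicts Lemma \ref{LemSign}.
\end{proof}

\subsection{Limit configurations}

Let $e(t)$ be the difference between the largest and the smallest value of $x$ on $(K\cup L)\cap\{y\leq t\}$. When Lemma \ref{LemCorner} does not apply, we will bring the bodies into the following position:
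\begin{itemize}
\item[\bf(C.4)] $K\cup L\subset\{y\geq0,\ |x|\leq4\max(1,y)\}$; both bodies have points of every height in $[0,4]$; $K$ contains $0$ and a point $(x,1)$ with $|x|\leq1$; and $e(1)=4$.
\end{itemize}
Convergence of sets is meant in the Hausdorff metric.

\begin{Lem}\label{LemDiv}
Let $\sigma_n$ be signed measures on a fixed compact set, with bounded total variations, converging weakly to $\sigma$. Suppose that $\sigma_n(\{y-sx\leq t\})=0$ for almost every $t<c$ and for $j+1$ distinct slopes $s$, which depend on $n$ and tend to $0$. Then
\[
 \int a(y)x^j\,\dd\sigma=0\qquad\text{for all }a\in C_c^\infty((-\infty,c)).
\]
\end{Lem}

\begin{proof}
Choose a smooth $\chi$ vanishing on $[c,\infty)$ with $\chi^{(j)}=a$. Then $\sigma_n$ annihilates $\chi(y-sx)$ for these slopes. The $j$-th divided difference of this function in $s$ converges locally uniformly to $(-x)^ja(y)/j!$.
\end{proof}

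\begin{Lem}\label{LemComp}
Let $(K_n,f_n)$ be weighted convex bodies with densities of type $(d,B)$, whose measures $\mu_n$ form a tight sequence of probability measures. Then there are a weighted convex body $(\widetilde K,\widetilde f)$ with density of type $(d,B)$ and measure $\widetilde\mu$, and a possibly singular affine map $T$, such that along a subsequence $K_n\to T(\widetilde K)$ and $\mu_n\to\widetilde\mu\circ T^{-1}$ weakly.
\end{Lem}

\begin{proof}
By John's theorem, $K_n=T_n(\widetilde K_n)$ with $T_n$ affine and $\widetilde K_n$ lying between the discs of radii $1$ and $2$ about $0$. The pulled back probability densities have the form $\rho_nq_n$, where $q_n\geq0$ on $\widetilde K_n$ and $\int_{\widetilde K_n}q_n\leq1$. So the polynomials $q_n$ are bounded. Along a subsequence $\widetilde K_n$ and $q_n$ converge, and $\rho_n$ (extended by $1$) converges weak$^*$ in $L^\infty$. The limit measure $\widetilde\mu$ has mass one, so the limit polynomial is non-zero. If the coefficients of $T_n$ were unbounded, then by tightness a limit point of $T_n/\|T_n\|$ would be a non-zero affine map vanishing $\widetilde\mu$-almost everywhere, which is impossible. Hence we may assume $T_n\to T$.
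\end{proof}

\begin{Lem}\label{LemDisc}
There are $\eta_0\in(0,\frac1{100}]$ and $r>0$, depending only on $d$ and $B$, with the following property. If (C.3) and (C.4) hold and the X-rays agree for three slopes in $[-\eta_0,\eta_0]$, one of which is $0$, then $M\cap\{y\leq1\}$ contains a disc of radius $r$.
\end{Lem}

\begin{proof}
Otherwise take counterexamples for $\eta_0=r=1/n$. The parts of the two bodies in $\{y\leq1\}$ have equal masses, which we normalize to one. By Lemma \ref{LemComp} these parts converge along a subsequence to sets $C$, $C'$, and their measures converge to measures $\mu$, $\nu$ with supports $C$, $C'$. Both sets reach height $0$, so by the form of the limits neither measure charges the line $y=1$. Lemma \ref{LemDiv}, applied for every $c<1$, now shows that $\mu$ and $\nu$ have the same moments of order at most two.

If one of $C$, $C'$ lies in a line, then so does the other, in the same line. This line passes through $0$ and a point $(x,1)$ with $|x|\leq1$, which contradicts $e(1)=4$. So $C$ and $C'$ are convex bodies, and the common barycenter is interior to both. A fixed disc about it lies in both parts for large $n$, a contradiction.
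\end{proof}

Put $Q:=[-16,16]\times[0,4]$ and $\Omega:=\{y<2\}$. For a polynomial $q$ let $\|q\|:=\max_Q|q|$.

\begin{Def}\label{DefConf}
Let $A>0$. An \emph{$A$-configuration} for a set of slopes $S_0$ consists of convex bodies $C,C'\subset Q$ such that $C\cap C'\cap\{y\leq1\}$ contains a disc of radius $r$, a polynomial $q$ of degree at most $d$ with $\|q\|=1$, and a signed measure $\sigma$ on $\Omega$ of total variation at most $A$, such that, within $\Omega$,
\begin{itemize}
\item[\rm(a)] $\sigma$ has a density $\rho q$ with $1\leq\rho\leq B$ on $\Int(C\cap C')$;
\item[\rm(b)] $\sigma\geq0$ off $C'$, and $\sigma\leq0$ off $C$;
\item[\rm(c)] $\sigma\geq-B\,\dd z$ on $\Int C$, and $\sigma\leq B\,\dd z$ on $\Int C'$;
\item[\rm(d)] $\sigma(\{y-sx\leq t\})=0$ for $s\in S_0$ and almost every $t<1$.
\end{itemize}
\end{Def}

\begin{Lem}\label{LemNoConf}
For every $A$ there is $\eta\in(0,\eta_0]$ such that no set of $d+3$ slopes in $[-\eta,\eta]$ admits an $A$-configuration.
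\end{Lem}

\begin{proof}
Otherwise take configurations whose slopes tend to $0$. Along a subsequence the bodies and the polynomials converge, the factors $\rho$ converge weak$^*$, and the measures converge weakly. Properties (a)--(c) pass to the limit, since a compact set in the interior, or in the complement, of a limit body is eventually so for the approximating bodies. By Lemma \ref{LemDiv} the limit measure $\sigma$ annihilates $a(y)x^j$ for $j\leq d+2$ and $a\in C_c^\infty((0,1))$.

Disintegrate with respect to height: $\sigma=\int\sigma_y\,\dd y+\sigma'$, where $\sigma'$ is carried by a Lebesgue null set of heights. For almost every $y\in(0,1)$ the measure $\sigma_y$ annihilates $1,x,\ldots,x^{d+2}$, it inherits (a)--(c), and $q(\cdot,y)\not\equiv0$. Choose such a $y$ whose line meets $\Int(C\cap C')$. Lemma \ref{LemSign}, applied to the chords of $C$ and $C'$, gives a contradiction.
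\end{proof}

The next lemma is the heart of the proof. It is essential that its constant does not depend on $\eta$ or $\delta$.

\begin{Lem}\label{LemConf}
There is a constant $A$, depending only on $B$, with the following property. Let $0<\eta\leq\eta_0$ and $\delta>0$. Suppose that for every $n\in\NN$ there are weighted convex bodies $(K_n,f_n)$, $(L_n,g_n)$ satisfying (C.3) and (C.4), whose X-rays agree for all slopes of an $(\eta,\delta,1/n)$-pencil $S_n$, and such that $f_n-g_n$ is not almost everywhere zero on $M_n=K_n\cap L_n$. Then some set of $d+3$ slopes in $[-\eta,\eta]$ admits an $A$-configuration.
\end{Lem}

\begin{proof}
Write $f_n-g_n=\rho_nq_n$ on $M_n$, and multiply both densities by a constant so that $\|q_n\|=1$. Then $|h_n|\leq B$ on $M_n\cap Q$. Along a subsequence the main slopes converge to a set $S_0\ni0$ of $d+3$ distinct slopes, and
\[
 K_n\cap Q\to C,\qquad L_n\cap Q\to C',\qquad q_n\to q,\qquad\rho_n\to\rho\ \ \text{weak}^* .
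\]
By Lemma \ref{LemDisc}, $C\cap C'\cap\{y\leq1\}$ contains a disc of radius $r$. In particular $M_n\cap Q\to C\cap C'$.

\smallskip
\emph{Step 1: two moments on each chord.} Write $f_n=\rho_n'q_n'$ and $g_n=\rho_n''q_n''$ as in (C.3), and let $\Lambda_n:=1+\|q_n'\|+\|q_n''\|$. We may assume that $\Lambda_n\to\Lambda\in[1,\infty]$, that $q_n'/\Lambda_n$ and $q_n''/\Lambda_n$ converge, and that $\rho_n'$ and $\rho_n''$ converge weak$^*$. Then $h_n/\Lambda_n$ converges weak$^*$ on $Q$ to
\[
 \bar h=\bar f\one_C-\bar g\one_{C'},
\]
where $\bar f$, $\bar g$ are non-negative and of type $(d,B)$. On $C\cap C'$ we have $\bar h=\rho q/\Lambda$. Apply Lemma \ref{LemDiv} to the slope $0$ and the auxiliary slopes $s_n^*$. It gives $\int\bar h\,\dd x=\int x\bar h\,\dd x=0$ for almost every $y\in(0,4)$. We claim that, consequently,
\begin{equation}\label{two}
 \int|\bar h|\,\dd z\leq2\int_{C\cap C'}|\bar h|\,\dd z .
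\end{equation}
Indeed, fix such a height. If the two chords have at most one common point, then $\bar h$ changes sign at most once on the line, and so it vanishes there. Otherwise let $[a,b]$ be the common chord. On each side of it $\bar h$ has one sign, with a signed mass $m_\pm$ and a barycenter $x_\pm$, where $x_-\leq a<b\leq x_+$. (If a mass is zero, take the endpoint.) Let $\lambda_\pm$ be the affine functions with $\lambda_\pm(x_\pm)=1$ and $\lambda_\pm(x_\mp)=0$. Then $m_\pm=-\int_a^b\lambda_\pm\bar h\,\dd x$. On $[a,b]$ the functions $\lambda_\pm$ are non-negative with sum one, and \eqref{two} follows.

If $\Lambda<\infty$, then $\sigma:=\Lambda\bar h\,\dd z$ on $\Omega$ satisfies (a)--(d), and its total variation is at most $256B$ by \eqref{two}. In this case we are done.

From now on let $\Lambda=\infty$. Then $\bar h=0$ by \eqref{two}. At least one of $\bar f$, $\bar g$ is non-zero, so both are. Being of type $(d,B)$, they are positive almost everywhere on their bodies. Hence
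\[
 C=C' .
\]
The measures $h_n$ may now be unbounded near $\partial C$. We will replace their boundary parts by a bounded measure.

\smallskip
\emph{Step 2: a reflection law.} Fix $o\in\Int C$ of height $3$, and let $R_0$ be the half-line going vertically upwards from $o$. For large $n$ we have $o\in\Int M_n$. Call a line $y=sx+t$ \emph{admissible} if $s\in S_n$, $t\leq5/2$, and it meets $\Int M_n$. By (C.4) it passes below $o$ and meets $K_n\cup L_n$ only at heights less than $3$. Its part outside $\Int M_n$ consists of a left and a right half-line, $R^-$ and $R^+$, which we call \emph{outer rays}.

An outer ray $R$ and $R_0$ cut $\RR^2\setminus M_n$ into two regions. Let $G_n(R)$ be the $h_n$-measure of the region that is passed when going counterclockwise from $R_0$ to $R$. The half-plane $H$ below an admissible line has $h_n$-measure zero, so
\begin{equation}\label{cross}
 G_n(R^+)=G_n(R^-)-h_n(M_n\cap H).
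\end{equation}

Let $R$ be an outer ray with initial point $p$, and let $p_K$, $p_L$ be its last points in $K_n$, $L_n$. Let $s\in S_n$ differ from the slope of $R$, and assume that the line of slope $s$ through each $v\in[p_K,p_L]$ is admissible. Let $R_v$ be the outer ray of that line which contains $v$, and let $p_v$ be its initial point. We claim that
\begin{equation}\label{reflect}
 G_n(R_v)=G_n(R)\qquad\text{for some }v\in[p_K,p_L].
\end{equation}
We call such an $R_v$ a \emph{reflection} of $R$ at $v$.

The two rays cross at $v$. So the regions defining $G_n(R_v)$ and $G_n(R)$ differ by two pieces lying on opposite sides of $R$. One is the convex angle $O_v$ bounded by the parts of the rays beyond $v$, and the other is $D_v:=\operatorname{conv}\{p,v,p_v\}\setminus M_n$. Thus
\[
 G_n(R_v)-G_n(R)=\pm\big(h_n(O_v)-h_n(D_v)\big).
\]
For $v=p_K$ we have $D_v\subset K_n\setminus L_n$. Also $O_v$ misses $\Int K_n$, because $v\in\partial K_n$ and both sides of the opposite angle enter $K_n$. Hence the bracket is non-positive. For $v=p_L$ it is non-negative by symmetry. It depends continuously on $v$, which proves \eqref{reflect}.

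\smallskip
\emph{Step 3: the upper envelope.} The arc $\Gamma:=\partial C\cap\Omega$ consists of a left side $\Gamma^-$ and a right side $\Gamma^+$, both parametrized by the height in $(0,2)$, and of the point or segment $\Gamma^0:=C\cap\{y=0\}$. Let $c_n$ be the maximum of $G_n$ over the horizontal right outer rays with heights in $[\frac12,1]$.

Let $p\in\Gamma$ and $s\in S_0$ be such that the line of slope $s$ through $p$ meets $\Int C$. Let $s_n\to s$ be the corresponding main slopes. Define
\[
 \gamma(p):=\sup\,\limsup_{n\to\infty}\big(G_n(R_n)-c_n\big)\in[-\infty,\infty],
\]
where the supremum is over all sequences of outer rays $R_n$ of slope $s_n$ whose initial points tend to $p$.

This value does not depend on $s$. Indeed, if lines converge to a line meeting $\Int C$, then their chords in $K_n$, $L_n$ and $M_n$ all converge to its chord in $C$. So the points $p_K$, $p_L$ of $R_n$ tend to $p$. If $s'$ is another slope available at $p$, then for large $n$ we can reflect $R_n$ into slope $s_n'$. This does not change $G_n$, and the new initial points also tend to $p$.

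Let a line with slope in $S_0$ meet $\Int C$ in a chord with left and right endpoints $p^-,p^+\in\Gamma$, and let $H$ be the half-plane below it. Then \eqref{cross} yields
\begin{equation}\label{chord}
 \gamma(p^+)=\gamma(p^-)-\int_{C\cap H}\rho q\,\dd z .
\end{equation}

\smallskip
\emph{Step 4: $\gamma$ has bounded variation.} Let $w(t)\in(0,16]$ be the length of the chord of $C$ at height $t\in(0,2)$. The following estimates are uniform for $t$ in a compact subinterval of $(0,2)$, and all lines used are admissible for large $n$.

Start from the horizontal right outer ray at height $t$. Reflect it into slope $s_n^*$ at a point $v$, pass to the left ray of the same line, reflect this into slope $0$ at a point $v'$, and pass to the right ray. We arrive at a height $t'$ with
\[
 t-t'=s_n^*\,(w(t)+o(1)).
\]
By \eqref{cross} and \eqref{reflect}, the change of $G_n$ is at most $B$ times the area of the part of $M_n$ between the two lines through $v'$. This area is at most $|s_n^*|(w(t)+o(1))^2\leq17|t-t'|$. Performing the four operations in reverse order moves the height in the opposite direction, with the same estimate.

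For fixed $n$ the steps are bounded away from zero, and they tend to zero as $n\to\infty$. So from a height near $t_1$ we can move monotonically to within $o(1)$ of any other height $t_2$. Writing $\gamma(t)$ for the values on $\Gamma^+$, we obtain
\[
 \gamma(t_2)\geq\gamma(t_1)-17B|t_1-t_2|,\qquad t_1,t_2\in(0,2).
\]
By the choice of $c_n$, we have $\gamma\leq0$ on $(\frac12,1)$, and $\gamma\geq0$ at a limit point of the maximizing heights. Hence on $\Gamma^+$ the function $\gamma$ is finite and $17B$-Lipschitz, with $|\gamma|\leq34B$. By \eqref{chord} for slope $0$, it is bounded and Lipschitz in the height on $\Gamma^-$ as well.

If $\Gamma^0$ is a segment, fix $s\in S_0\setminus\{0\}$. The line of slope $s$ through a relative interior point $p$ of $\Gamma^0$ meets $\Int C$, and its chord ends on $\Gamma^+$ or $\Gamma^-$. As $p$ moves, this endpoint moves monotonically and the half-planes are nested. So \eqref{chord} shows that $\gamma$ is continuous, bounded and of bounded variation in the relative interior of $\Gamma^0$.

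All these bounds are absolute multiples of $B$. Thus $\gamma$ is defined and continuous on $\Gamma$ apart from at most two points, and its total variation, including the jumps, is at most an absolute multiple of $B$.

\smallskip
\emph{Step 5: the configuration.} Orient $\Gamma$ counterclockwise, let $\dd\gamma$ be the Stieltjes measure of $\gamma$, and put
\[
 \sigma:=\rho q\one_C\,\dd z+\dd\gamma\qquad\text{on }\Omega .
\]
Properties (a)--(c) are clear. Let $s\in S_0$ and $t<1$. Except for finitely many $t$, the half-plane $\{y-sx\leq t\}$ either misses $C$, or cuts off an arc of $\Gamma$ running from $p^-$ to $p^+$ as in \eqref{chord}, with $\gamma$ continuous at both endpoints. In both cases its $\sigma$-measure is zero. This is (d).
\end{proof}

\subsection{The uniqueness theorem}

\begin{Thm}\label{ThmMain}
For every $d\geq0$ and $B\geq1$ there is $\eta>0$, and for every $\delta>0$ there is then $\varepsilon>0$, with the following property. Let $S$ and $S'$ be $(\eta,\delta,\varepsilon)$-pencils, and let $U$ contain the $2d+8$ directions
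\[
 (1,s),\quad s\in S,\qquad\text{and}\qquad(s,1),\quad s\in S' .
\]
If two weighted convex bodies satisfy (C.3) and $F^U_{K,\mu}=F^U_{L,\nu}$, then $f=g$ almost everywhere on $K\cap L$. If $U$ also satisfies (C.2), then $K=L$ and $\mu=\nu$.
\end{Thm}

\begin{proof}
Take $A$ from Lemma \ref{LemConf}, and then $\eta$ from Lemma \ref{LemNoConf}. Fix $\delta$, and suppose that the first assertion fails for $\varepsilon=1/n$ for every $n$.

Consider one of the counterexamples. By Lemma \ref{LemBasic} the X-rays agree, and $K$, $L$ have the same circumscribed axis-parallel rectangle. Interchanging the axes if necessary, we may assume that its height $\bar y$ is at least its width. Translate so that $0$ is a lowest point of $K$. The function $e$ is continuous on $[0,\bar y]$ and $e\leq\bar y$.

If $e(t)<4t$ for all $t\in(0,\bar y]$, then $e(0)=0$. So $0\in M$ and $K\cup L\subset\{|x|\leq4y\}$, which is excluded by Lemma \ref{LemCorner}. Hence there is a largest $t>0$ with $e(t)\geq4t$. It satisfies $e(t)=4t$ and $t\leq\bar y/4$. After a dilation by $1/t$, Condition (C.4) holds; the required point $(x,1)$ lies on the segment from $0$ to a highest point of $K$. Translations and dilations preserve the slopes and (C.3).

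Lemma \ref{LemConf} now produces an $A$-configuration, contrary to the choice of $\eta$. The second assertion follows from Proposition \ref{ProGM}.
\end{proof}

\begin{Cor}\label{CorMain}
The relations \eqref{main} hold. Moreover, for every $n\geq2$ there are $2d+8$ directions in $\RR^n$ whose X-rays (line integrals) distinguish any two convex bodies in $\RR^n$ with non-negative, non-zero polynomial densities of degree at most $d$.
\end{Cor}

\begin{proof}
Apply Theorem \ref{ThmMain} with $B=1$ and $\delta=\eta/(d+3)$. Choose one auxiliary slope so that it has a transcendental cross ratio with three main slopes. Then (C.2) holds, and $N(d)\leq2d+8$. In $\RR^n$ place these directions in $\RR^2\times\{0\}$. In almost every parallel plane, either both sections have mass zero, or they are weighted convex bodies with polynomial densities and equal X-rays. So the two measures coincide.

Corollary \ref{CorConst} gives $N(d)\geq N(0)=4$. Finally, let $u_1,\ldots,u_m$ be directions with $1\leq m\leq d$, and put
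\[
 \psi:=\partial_{u_1}\cdots\partial_{u_m}(1-x^2-y^2)_+^m .
\]
This function is a non-zero polynomial of degree $m$ on the unit disc, it vanishes outside, and its X-rays in these directions are zero. For small $c\ne0$ the densities $1$ and $1+c\psi$ on the disc are therefore not distinguished.
\end{proof}

\begin{Ex}
Consider the densities $f=e^p$, where $p$ is a polynomial of degree at most $d$ and $\max_Kf\leq B\min_Kf$. For two of them,
\[
 f-g=(\log f-\log g)\int_0^1f^tg^{1-t}\,\dd t\qquad\text{on }M,
\]
and the integral varies by a factor of at most $B$. So (C.3) holds. In particular, for each $B$ there are twelve one-dimensional marginals that distinguish all planar normal distributions conditioned on convex bodies on which the density varies by a factor of at most $B$. The mean, the covariance and the body may all be unknown.
\end{Ex}

\begin{Rem}
Every sufficiently dense finite set of directions contains two pencils as in Theorem \ref{ThmMain}, after a linear change of coordinates close to a rotation. The required density depends only on $d$ when $B=1$. Such a set distinguishes all convex bodies with polynomial densities of degree at most $d$ if and only if it satisfies (C.2). We do not know the exact value of $N(d)$ for $d\geq1$.
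\end{Rem}

\section{A stochastic algorithm for the body and its density}\label{S4}

Let $\mathcal P_d$ be the class of probability measures with a polynomial density of degree at most $d$ on a planar convex body. Let $U$ be a finite set of at least three directions whose X-rays distinguish the members of $\mathcal P_d$, for instance the one from Corollary \ref{CorMain}. Let $\mu\in\mathcal P_d$ be unknown, with body $K$ and density $f$.

Fix a dense sequence $(\alpha_j)_{j\in\NN}$ in $(0,1)$, and positive decreasing step sizes $t_k$ with $\sum_kt_k=\infty$ and $\sum_kt_k^2<\infty$. Let $P_k^{u,j}$ be independent random points with law $\mu$. For $u\in U$ and $j\in\NN$ put $X_j^{u,j}:=0$ and
\begin{equation}\label{rec}
 X_{k+1}^{u,j}:=X_k^{u,j}-t_{k+1}\Big(\one_{\{\ell_u(P^{u,j}_{k+1})\leq X_k^{u,j}\}}-\alpha_j\Big),\qquad k\geq j .
\end{equation}
Each sample point enters through a single comparison. For $\alpha_j=1/2$ and a coordinate form, this is one coordinate of the recursion of \cite{BNNV}, up to a factor $2$ in the step sizes.

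Let $\nu^{(1)},\nu^{(2)},\ldots$ be dense in $\mathcal P_d$ in total variation. For example, take polygons with rational vertices and normalized rational polynomials that are positive on them. Let $(L_k,g_k)$, with measure $\nu_k$, be the first minimizer among $\nu^{(1)},\ldots,\nu^{(k)}$ of
\[
 \Delta_k(\nu):=\sum_{u\in U}\sum_{j\leq k}2^{-j}\,\big|\nu(\{\ell_u\leq X_k^{u,j}\})-\alpha_j\big| .
\]

We need the following case of the Robbins--Monro convergence theorem, see \cite{RM} and \cite[Theorem 3.1]{BNNV}. Let $X_{k+1}=X_k-t_{k+1}(\xi_{k+1}-\alpha)$ with a deterministic initial value, where the $\xi_k$ are uniformly bounded and the conditional mean of $\xi_{k+1}$ given the past is $\Phi(X_k)$. If $\Phi$ is continuous and $(t-\theta)(\Phi(t)-\alpha)>0$ for all $t\neq\theta$, then $X_k\to\theta$ almost surely. Deducing consistency from uniqueness by compactness follows the pattern of \cite{GK}.

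\begin{Thm}
Under the assumptions of this section, almost surely $L_k\to K$ in the Hausdorff metric, and the coefficients of $g_k$ converge to those of $f$.
\end{Thm}

\begin{proof}
The function $\Phi_u(t):=\mu(\{\ell_u\leq t\})$ is continuous, and it is strictly increasing on $\ell_u(K)$. So almost surely $X_k^{u,j}\to\Phi_u^{-1}(\alpha_j)$ for all $u$ and $j$. We work on this event. Then $\Delta_k(\mu)\to0$. For $i\leq k$,
\[
 \Delta_k(\nu_k)\leq\Delta_k(\mu)+|U|\,\|\nu^{(i)}-\mu\|_{\mathrm{TV}},
\]
and hence $\Delta_k(\nu_k)\to0$. As the $\alpha_j$ are dense, the marginals of $\nu_k$ in the directions of $U$ converge weakly to those of $\mu$. In particular $(\nu_k)$ is tight.

Apply Lemma \ref{LemComp} with $B=1$ to an arbitrary subsequence. The limit measure has the same marginals as $\mu$ in the directions of $U$. Since $|U|\geq3$, it has the same non-singular covariance matrix, so the affine map $T$ of that lemma is invertible. The limit therefore belongs to $\mathcal P_d$ and equals $\mu$, and the bodies converge to $K$. In the notation of the proof of the lemma, $g_k=|\det T_k|^{-1}q_k\circ T_k^{-1}$, so these polynomials converge to $f$. The subsequence was arbitrary, and the assertion follows.
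\end{proof}

\end{document}
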